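\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Tight continuity bounds in trace distance and fidelity\\ for a family of entropies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the largest entropy difference between two $d$-dimensional states subject to both an upper bound on their trace distance and a lower bound on their fidelity, and we find all pairs that attain it. The result holds for $(h,\phi)$-entropies with $h$ concave and $\phi$ satisfying a unimodality condition. These include the von Neumann entropy, all Tsallis entropies, and the R\'enyi entropies of order $\alpha\in(0,1)$. The bound is strictly smaller than the trace distance bound of Hanson and Datta whenever the fidelity constraint excludes their extremal pair. Under the fidelity constraint alone, the same formula is the exact modulus of continuity of the R\'enyi entropy of every order $\alpha\in(0,\infty)$. For concave $h$ and arbitrary strictly concave $\phi$ the formula can fail. In that generality we prove a second bound, not claimed to be tight, which still implies and sharpens the Hanson--Datta inequality.
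\end{abstract}

\section{Introduction}

A quantum state is rarely known exactly, so any rate expressed through an entropy comes with the question of how far that entropy moves when the state is perturbed. For the von Neumann entropy and the trace distance, the first answer was given by Fannes \cite{Fan73} and the optimal one by Audenaert \cite{Aud07}, who also treated R\'enyi entropies of order less than one. Hanson and Datta \cite{HD17} proved the optimal bound for all $(h,\phi)$-entropies with $h$ concave and $\phi$ strictly concave; see also \cite{HD19,Pin21}. They showed that equality requires one state to be pure and the other to be a depolarized version of it. Sharp trace distance bounds have since been found for quantum conditional entropies \cite{BCKLZ26,CL26}.

These extremal pairs are special. At small trace distance $\eps$, the fidelity $F$ obeys $1-\eps\le F\le\sqrt{1-\eps^2}$ \cite{FvdG99}. The extremal pairs have $F=\sqrt{1-\eps}$, whereas a perturbation of a fixed full-rank state has $F=1-O(\eps^2)$. One therefore expects a better bound once the fidelity is taken into account. For the von Neumann entropy, refinements are known which use other additional data: the operator norm distance \cite{Sas13,JD23}, the largest eigenvalue of one state \cite{BLT24}, or the positive and negative parts of the difference \cite{ABDJCG24}.

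Bounds in terms of the fidelity alone are used in quantum key distribution. Sekatski et al.\ \cite{Sek21} showed that the von Neumann entropy is Lipschitz continuous in the angle $\arccos F$. Liu, Kanitschar, Arqand and Tan \cite{LKAT22} extended this to classical conditioning, and observed that the bound appears not to be tight. Tan and Tan \cite{TT26} recently obtained Lipschitz bounds with quantum conditioning, for R\'enyi orders $\alpha\ge\frac12$. To our knowledge, the exact modulus of continuity in the fidelity has not been determined before, even for the unconditional von Neumann entropy. The closest exact result is that of Reeb and Wolf \cite{RW15}, in which the distance is the relative entropy and the extremal pair consists of two depolarized versions of one pure state.

We show that pairs of this form are the only extremal ones under simultaneous constraints on trace distance and fidelity, provided $h$ is concave and $\phi$ satisfies a unimodality condition (Theorem~\ref{thm:main}). The condition holds for all three examples treated in the main theorem of \cite{HD17}. Under a stronger condition on $\phi$, and with the fidelity constraint alone, $h$ need not be concave (Theorem~\ref{thm:fid}). This covers the R\'enyi entropies of order $\alpha>1$, which lie outside the family of \cite{HD17}. Finally, Theorem~\ref{thm:all} sharpens the inequality of \cite{HD17} with no extra condition on $\phi$.

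Section~\ref{sec:notation} fixes notation and Section~\ref{sec:main} contains the statements. Section~\ref{sec:strategy} reduces the two tight bounds to two results on probability vectors. Section~\ref{sec:depol} collects properties of the extremal states and uses them to prove the explicit bounds. The two results on probability vectors are proved in Sections~\ref{sec:max} and~\ref{sec:var}, with one lemma deferred to Section~\ref{sec:lemma}. The appendices contain a fact about quasi-concave functions and two counterexamples concerning the hypotheses.

\section{Notation and definitions}\label{sec:notation}

All states act on a Hilbert space of dimension $d\ge2$. We put $n=d-1$ and $\tau=\one/d$, and logarithms are natural. The trace distance, fidelity and angular distance are
\[
T(\rho,\sigma)=\tfrac12\|\rho-\sigma\|_1,\qquad F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1,\qquad \Lambda(\rho,\sigma)=\arccos F(\rho,\sigma).
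\]
Neither $T$ nor $\Lambda$ increases under quantum channels \cite[Chapter 9]{NC00}. We identify a probability vector $p=(p_0,\dots,p_n)$ with the state $\diag(p)$. Then $\Lambda(p,q)$ is the angle between the unit vectors $\sqrt p$ and $\sqrt q$, and
\begin{equation}\label{eq:hell}
2-2F(p,q)=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2 .
\end{equation}

Throughout, $\phi:[0,1]\to\R$ is continuous and strictly concave with $\phi(0)=0$, and $h$ is continuous and strictly increasing on $[\phi(1),d\phi(1/d)]$ with $h(\phi(1))=0$. We write
\[
H_\phi(\rho)=\tr\phi(\rho),\qquad H(\rho)=h(H_\phi(\rho)),
\]
and call $H$ an \emph{$(h,\phi)$-entropy}. The case of convex $\phi$ and decreasing $h$ is included after a change of sign. The main examples use
\[
\phi_\alpha(x)=\frac{x^\alpha-x}{1-\alpha}\quad(\alpha>0,\ \alpha\ne1),\qquad \phi_1(x)=-x\log x .
\]
\begin{itemize}
\item With $h(x)=x$, one gets the von Neumann entropy $S$ for $\alpha=1$ and the Tsallis entropies for $\alpha\neq1$.
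\item With $h(x)=\frac1{1-\alpha}\log(1+(1-\alpha)x)$, one gets the R\'enyi entropy $S_\alpha$. This $h$ is concave for $\alpha<1$ and convex for $\alpha>1$. We set $S_1=S$.
\end{itemize}

A function $f$ on an interval is \emph{quasi-concave} if $f(y)\ge\min\{f(x),f(z)\}$ whenever $x<y<z$.

\begin{definition}
Let $\phi$ be continuously differentiable on $(0,1)$, and for $c\in\R$ put
\[
u_c(s)=s\,\big(\phi'(s^2)-c\big),\qquad s\in(0,1).
\]
We say that $\phi$ satisfies
\begin{itemize}
\item[(U)] if $u_c$ is quasi-concave (unimodal) for every real $c>\phi'(1^-)$;
\item[(C)] if $u_0$, and hence every $u_c$, is concave;
\item[(D)] if $u_c$ is non-increasing for every real $c>\phi'(1^-)$.
\end{itemize}
\end{definition}

Each of (C) and (D) implies (U). For $\phi_\alpha$ we have $u_c''(s)=-2\alpha(2\alpha-1)s^{2\alpha-3}$, so (C) holds for $\alpha\ge\frac12$, with strict concavity for $\alpha>\frac12$. For $\alpha\le\frac12$, condition (D) follows from $\phi_\alpha'(1)=-1$ and $u_c(s)=\frac{\alpha}{1-\alpha}(s^{2\alpha-1}-s)-(c+1)s$. Hence \emph{every $\phi_\alpha$ satisfies} (U).

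Let $v_d=\arccos(d^{-1/2})$. For a pure state $\psi$ and $v\in[0,v_d]$, define the \emph{depolarized state}
\[
\omega_v=\cos^2v\;\psi+\sin^2v\;\frac{\one-\psi}{d-1},
\]
so that $\omega_0=\psi$ and $\omega_{v_d}=\tau$. In a pair $(\omega_w,\omega_v)$, both states are always built from the same $\psi$. The entropies of these states are
\[
g(v):=H_\phi(\omega_v)=\phi(\cos^2v)+(d-1)\,\phi\Big(\frac{\sin^2v}{d-1}\Big),\qquad G(v):=h(g(v)).
\]
In this notation, the bound of \cite[Theorem 3.1]{HD17} says that for concave $h$ and $T(\rho,\sigma)\le\eps$,
\begin{equation}\label{eq:HD}
|H(\rho)-H(\sigma)|\le G(\theta_\eps),\qquad \theta_\eps:=\min\{\arcsin\sqrt\eps,\ v_d\}.
\end{equation}

\section{Main results}\label{sec:main}

From now on $\eps\in(0,1]$ and $\theta\in(0,\frac\pi2]$. Define
\begin{equation}\label{eq:Omega}
\Omega(\eps,\theta)=\max\big\{G(w)-G(v):\ 0\le v\le w\le v_d,\ \ \sin^2w-\sin^2v\le\eps,\ \ w-v\le\theta\big\}.
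\end{equation}
Since $G$ is increasing, the best $w$ for each $v$ is the largest one allowed. So \eqref{eq:Omega} is a maximum over one real variable, whatever the dimension.

\begin{theorem}[Tight bound in trace distance and fidelity]\label{thm:main}
Let $h$ be concave and let $\phi$ satisfy \textup{(U)}. If $T(\rho,\sigma)\le\eps$ and $F(\rho,\sigma)\ge\cos\theta$, then
\begin{equation}\label{eq:main}
|H(\rho)-H(\sigma)|\le\Omega(\eps,\theta).
\end{equation}
The bound is attained for all $d$, $\eps$ and $\theta$. Equality holds if and only if $\{\rho,\sigma\}=\{\omega_w,\omega_v\}$ for some pure state $\psi$ and some maximizer $(v,w)$ in \eqref{eq:Omega}. If $\phi$ satisfies \textup{(D)}, then $\Omega(\eps,\theta)=G(\min\{\theta_\eps,\theta\})$.
\end{theorem}

For a state $\rho$, let $\Theta(\rho)$ be the unique $v\in[0,v_d]$ with $G(v)=H(\rho)$. It does not depend on $h$.

\begin{theorem}[Tight bound in fidelity, for arbitrary $h$]\label{thm:fid}
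Let $\phi$ satisfy \textup{(C)}. Then for all states $\rho,\sigma$,
\begin{equation}\label{eq:lip}
|\Theta(\rho)-\Theta(\sigma)|\le\Lambda(\rho,\sigma).
\end{equation}
Consequently, whether or not $h$ is concave, the set of values of $(H(\rho),H(\sigma))$ over pairs with $F(\rho,\sigma)\ge\cos\theta$ is exactly $\{(G(w),G(v)): v,w\in[0,v_d],\ |w-v|\le\theta\}$, and such pairs obey the tight bound
\begin{equation}\label{eq:fid}
|H(\rho)-H(\sigma)|\le\Omega(1,\theta).
\end{equation}
If $u_0$ is strictly concave, the equality conditions for \eqref{eq:fid} are those of Theorem~\ref{thm:main} with $\eps=1$.
\end{theorem}

The third result needs neither (U) nor differentiability. Let $\mu=-\phi''$, a positive measure on $(0,1)$. Put $m(\gamma)=\min\{(d-1)\gamma,\,1-\gamma\}$ and
\[
\kappa_\theta(m)=\begin{cases} m & m\le\sin^2\theta,\\[2pt] \sin\theta\,\sin\big(\min\{2\arcsin\sqrt m-\theta,\ \frac\pi2\}\big) & m>\sin^2\theta.\end{cases}
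\]

\begin{theorem}[A sharper bound for the whole family]\label{thm:all}
Let $h$ be concave. If $T(\rho,\sigma)\le\eps$ and $F(\rho,\sigma)\ge\cos\theta$, then
\begin{equation}\label{eq:all}
|H(\rho)-H(\sigma)|\le h\Big(\phi(1)+\int_{(0,1)}\min\{\eps,\kappa_\theta(m(\gamma))\}\,\mu(d\gamma)\Big).
\end{equation}
The right-hand side equals $G(\theta_\eps)$ if $\theta\ge\theta_\eps$, and is strictly smaller if $\theta<\theta_\eps$.
\end{theorem}

For the von Neumann entropy, the maximum in \eqref{eq:Omega} has a closed form in a range where both constraints are active. Let $h_2(x)=-x\log x-(1-x)\log(1-x)$.

\begin{corollary}\label{cor:vN}
Let $\sin^2\theta\le\eps\le\sin\theta$, and put
\[
a=\frac12\Big(1+\eps-\cos\theta\sqrt{1-\eps^2/\sin^2\theta}\Big),\qquad b=a-\eps .
\]
Suppose that $a\le\frac12$ and $(1-2a)\log\frac{(d-1)(1-a)}{a}\ge2$, which holds in every dimension if $a\le0.08$. Then the tight bound under $T(\rho,\sigma)\le\eps$ and $F(\rho,\sigma)\ge\cos\theta$ is
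\begin{equation}\label{eq:vN}
|S(\rho)-S(\sigma)|\le\eps\log(d-1)+h_2(a)-h_2(b).
\end{equation}
\end{corollary}

\begin{remark}\leavevmode
\begin{itemize}
\item Theorem~\ref{thm:all} with $\theta=\frac\pi2$ is the inequality \eqref{eq:HD}. Applied to depolarized pairs, the theorem also shows that for concave $h$, $\Omega(\eps,\theta)<G(\theta_\eps)$ exactly when $\cos^2\theta>\max\{1-\eps,\frac1d\}$.
\item The gain over \eqref{eq:HD} can be an unbounded factor. If $\sin\theta=K\eps$ with $K\ge2$ fixed and $\eps\to0$, the right-hand side of \eqref{eq:vN} is
\[
\eps\log\big[(d-1)(K+\sqrt{K^2-1})^2\big]+o(\eps),
\]
while \eqref{eq:HD} gives $\eps\log[e(d-1)/\eps]+o(\eps)$.
\item Theorems~\ref{thm:main} and~\ref{thm:fid} together give the exact modulus of continuity in fidelity of $S_\alpha$ for every $\alpha\in(0,\infty)$, with all equality cases. It is $\Omega(1,\theta)$, where for $\alpha\ne1$
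\[
G(v)=\frac1{1-\alpha}\log\big(\cos^{2\alpha}v+(d-1)^{1-\alpha}\sin^{2\alpha}v\big).
\]
For $\alpha\ge\frac12$, the optimal Lipschitz constant with respect to $\Lambda$ is $\sup G'$. We do not treat conditional entropies, which are the main subject of \cite{LKAT22,TT26}.
\item The same number $\Omega(1,\theta)$ is the largest difference between the R\'enyi entanglement entropies of two pure states on $\mathbb C^d\otimes\mathbb C^d$ at trace distance at most $\sin\theta$. Indeed, the marginals of such states have fidelity at least $\cos\theta$, and every pair of states has purifications with the same fidelity.
\item Neither (U) nor the concavity of $h$ can simply be dropped from Theorem~\ref{thm:main}; see Appendix~\ref{app:counter}. In particular, for $S_\alpha$ with $\alpha>1$ we do not determine the modulus under both constraints at once.
\end{itemize}
\end{remark}

\section{Proof strategy}\label{sec:strategy}

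We first pass to probability vectors. Label the states so that $H(\rho)\ge H(\sigma)$, and let $p$ and $q$ be the diagonals of $\rho$ and $\sigma$ in an eigenbasis of $\sigma$. Then
\begin{equation}\label{eq:pinch}
T(p,q)\le T(\rho,\sigma),\qquad\Lambda(p,q)\le\Lambda(\rho,\sigma),\qquad H(q)=H(\sigma),\qquad H(p)\ge H(\rho).
\end{equation}
The last relation follows from Jensen's inequality $\langle i|\phi(\rho)|i\rangle\le\phi(\langle i|\rho|i\rangle)$. By strict concavity, it is an equality only if each basis vector is an eigenvector of $\rho$, that is, only if $\rho=\diag(p)$.

The proof in \cite{HD17} shows that the entropy gain is largest at a pure state. With a fidelity constraint this is no longer so, as Corollary~\ref{cor:vN} illustrates. Instead we take an optimal pair and show that it could be improved unless both of its members are depolarized. This gives the first technical result, proved in Section~\ref{sec:max}.

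\begin{theorem}\label{thm:max}
Let $h$ be concave and let $\phi$ satisfy \textup{(U)}. Every maximizer of $H(p)-H(q)$ over probability vectors with $T(p,q)\le\eps$ and $\Lambda(p,q)\le\theta$ has the form $(\omega_w,\omega_v)$ with $0\le v<w\le v_d$. Under \textup{(D)}, moreover, $v=0$.
\end{theorem}

The second technical result controls how fast the entropy can change. For a probability vector $p$ which is not pure, let
\[
V(p)=\min_{c\in\R}\sum_{i:\,p_i>0}p_i\big(\phi'(p_i)-c\big)^2
\]
be the variance of $\phi'(p_i)$ under $p$. The following is proved in Section~\ref{sec:var}.

\begin{theorem}\label{thm:var}
Let $\phi$ satisfy \textup{(C)}, and let $H_\phi(p)=g(v)$ with $0<v<v_d$. Then $V(p)\le V(\omega_v)$. If $u_0$ is strictly concave, equality requires $p$ to be a permutation of the spectrum of $\omega_v$.
\end{theorem}

For $\phi=\phi_\alpha$ this inequality can also be derived from the known sharp bounds between R\'enyi entropies of two orders \cite{Har09,SI16}. For $\phi=\phi_1$, the maximum of $V$ without the entropy constraint was found in \cite{RW15}.

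We now deduce the two tight bounds, using the elementary properties of $\omega_v$ listed in Proposition~\ref{prop:depol}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The maximum in Theorem~\ref{thm:max} exists by compactness. By that theorem and Proposition~\ref{prop:depol}(a) it equals $\Omega(\eps,\theta)$, so \eqref{eq:pinch} gives \eqref{eq:main}. If equality holds, then $(p,q)$ is a maximizer and $H(\rho)=H(p)$. Hence $\rho=\diag(p)$, and $(\rho,\sigma)$ has the stated form. Conversely, the stated pairs satisfy the constraints and give equality. Under (D) we have $v=0$, and the largest admissible $w$ is $\min\{\theta_\eps,\theta\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fid}]
By \eqref{eq:pinch}, it suffices for \eqref{eq:lip} to show $\Theta(p)-\Theta(q)\le\Lambda(p,q)$ when $p\neq q$. As in \cite{Sek21,LKAT22}, let $x(\eta)$, $0\le\eta\le\Lambda(p,q)$, be the unit-speed great circle arc from $\sqrt q$ to $\sqrt p$, and put $p_i(\eta)=x_i(\eta)^2$. On the open arc, each coordinate is either identically zero or strictly positive, and at least two are positive. Since $\sum_ix_i\dot x_i=0$, we have for every $c$
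\[
\frac{d}{d\eta}H_\phi(p(\eta))=2\sum_{i:\,x_i>0}\dot x_i\,x_i\big(\phi'(x_i^2)-c\big).
\]
By the Cauchy--Schwarz inequality, this is at most $2\sqrt{V(p(\eta))}$. The function $v(\eta)=\Theta(p(\eta))$ is continuous, and $p(\eta)=\tau$ for at most one $\eta$. At every other interior point, Theorem~\ref{thm:var} and Proposition~\ref{prop:depol}(b) give
\begin{equation}\label{eq:speed}
\dot v(\eta)\le\frac{2\sqrt{V(p(\eta))}}{g'(v(\eta))}\le1 .
\end{equation}
This proves \eqref{eq:lip}. The pairs $(\omega_w,\omega_v)$ realize all the values that \eqref{eq:lip} permits, which gives the description of the range and the tight bound \eqref{eq:fid}.

Now let $u_0$ be strictly concave, and suppose that equality holds in \eqref{eq:fid}. If $\theta\ge v_d$, then $\sigma$ is pure and $\rho=\tau$, as claimed. If $\theta<v_d$, then $\Theta(\rho)-\Theta(\sigma)=\theta$ because $G$ is strictly increasing. All the inequalities
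\[
\Theta(\rho)-\Theta(\sigma)\le\Theta(p)-\Theta(q)\le\Lambda(p,q)\le\theta
\]
are then equalities. Thus $\rho=\diag(p)$ and $v(\eta)=v(0)+\eta$. On the open arc, $p(\eta)\neq\tau$ and equality holds throughout \eqref{eq:speed}, so $p(\eta)$ is depolarized by Theorem~\ref{thm:var}. The position of its unique largest entry is constant by continuity. Passing to the endpoints, $p$ and $q$ are depolarized versions of the same pure state.
\end{proof}

\section{The depolarized states $\omega_v$}\label{sec:depol}

We often use that a concave function $f$ has \emph{decreasing increments}: for $\delta>0$, the difference $f(x+\delta)-f(x)$ is non-increasing in $x$, and strictly decreasing if $f$ is strictly concave. For $\gamma\in(0,1)$, put $E_\gamma(p)=\sum_i\min\{p_i,\gamma\}$.

\begin{proposition}[Properties of $\omega_v$]\label{prop:depol}
Let $0\le v\le w\le v_d$.
\begin{enumerate}[(a)]
\item $T(\omega_w,\omega_v)=\sin^2w-\sin^2v=\sin(w-v)\sin(w+v)$, and $\Lambda(\omega_w,\omega_v)=w-v$.
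\item $g$ increases strictly from $\phi(1)$ to $d\phi(1/d)$, and is a concave function of $\sin^2v$. If $\phi$ is continuously differentiable on $(0,1)$, then $g'(v)=2\sqrt{V(\omega_v)}>0$ on $(0,v_d)$.
\item If the largest entry of $p$ is $\cos^2v$, then $H_\phi(p)\le g(v)$, with equality only if the remaining entries are all equal.
\item $E_\gamma(\omega_v)=\gamma+\min\{\sin^2v,\,m(\gamma)\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
The states commute and have fidelity $\cos w\cos v+\sin w\sin v$, which gives (a). The function $a\mapsto\phi(1-a)+n\phi(a/n)$ is strictly concave and is maximal at $a=1-\frac1d$. Also
\[
g'(v)=2\sin v\cos v\,\big[\phi'(\tfrac1n\sin^2v)-\phi'(\cos^2v)\big],
\]
which is twice the standard deviation of a variable taking the two displayed values of $\phi'$ with probabilities $\sin^2v$ and $\cos^2v$. This gives (b), and (c) is Jensen's inequality. For (d), note that $\cos^2v\ge\frac1d\ge\frac1n\sin^2v$. Hence $E_\gamma(\omega_v)=\gamma+\min\{\sin^2v,n\gamma\}$ if $\gamma\le\frac1d$, and $E_\gamma(\omega_v)=\min\{\cos^2v,\gamma\}+\sin^2v$ if $\gamma\ge\frac1d$.
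\end{proof}

The next proof bounds an integral representation term by term, in the spirit of \cite{BLT24}.

\begin{proof}[Proof of Theorem~\ref{thm:all}]
By \eqref{eq:pinch} we may work with $p$ and $q$. The standard representation $\phi(x)=x\phi(1)+\int(\min\{x,\gamma\}-x\gamma)\,\mu(d\gamma)$ of a continuous concave function with $\phi(0)=0$ gives
\begin{equation}\label{eq:int}
H_\phi(p)=\phi(1)+\int\big(E_\gamma(p)-\gamma\big)\,\mu(d\gamma).
\end{equation}
Fix $\gamma$ and write $m=m(\gamma)$. We claim that
\begin{equation}\label{eq:Egamma}
E_\gamma(p)-E_\gamma(q)\le\min\{\eps,\kappa_\theta(m)\}.
\end{equation}
Let $J=\{i:q_i<\gamma\}$ and $k=d-|J|$. If $k=0$, then $E_\gamma(q)=1\ge E_\gamma(p)$. If $k\geq1$, then $E_\gamma(q)-k\gamma=q(J)=:b$, while
\[
E_\gamma(p)-k\gamma\le\min\{p(J),\ (d-k)\gamma,\ 1-k\gamma\}\le\min\{p(J),m\}=:a .
\]
We may assume $a>b$. Coarse-graining to the two outcomes $J,J^c$ and using $b<a\le p(J)$, we get $a-b\le\eps$ and $w-\arcsin\sqrt b\le\theta$, where $w=\arcsin\sqrt a$. If $w\le\theta$, then $a-b\le\min\{m,\sin^2\theta\}\le\kappa_\theta(m)$. If $w>\theta$, then
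\[
a-b\le\sin^2w-\sin^2(w-\theta)=\sin\theta\sin(2w-\theta)\le\kappa_\theta(m).
\]
This proves \eqref{eq:Egamma}.

If $m>\sin^2\theta$, then $\kappa_\theta(m)=\sin^2w-\sin^2(w-\theta)$ for $w=\min\{\arcsin\sqrt m,\frac\pi4+\frac\theta2\}>\theta$, and so $\kappa_\theta(m)<m$. Let $I$ be the integral in \eqref{eq:all}. Since $m(\gamma)\le1-\frac1d$, we obtain from \eqref{eq:int} and Proposition~\ref{prop:depol}(d)
\[
I\le\int\min\{\eps,m(\gamma)\}\,\mu(d\gamma)=g(\theta_\eps)-\phi(1).
\]
If $\theta<\theta_\eps$ this inequality is strict. Indeed, the integrands then differ on the non-empty open set where $\sin^2\theta<m(\gamma)<\sin^2\theta_\eps$, and this set has positive measure because $\phi$ is strictly concave.

By \eqref{eq:int} and \eqref{eq:Egamma}, $0\le H_\phi(p)-H_\phi(q)\le I$. Since $H_\phi(q)\ge\phi(1)$ and $h$ has decreasing increments, $H(p)-H(q)\le h(\phi(1)+I)$, which is \eqref{eq:all}. Finally, if $\theta\ge\theta_\eps$, the pair $(\omega_{\theta_\eps},\omega_0)$ satisfies the constraints, so $h(\phi(1)+I)=G(\theta_\eps)$.
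\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:vN}]
Choose $v_0\ge0$ with $2v_0+\theta\le\frac\pi2$ and $\sin\theta\sin(2v_0+\theta)=\eps$. Then $b=\sin^2v_0$ and $a=\sin^2(v_0+\theta)$. The pair $(v_0,v_0+\theta)$ is admissible in \eqref{eq:Omega}, and $G(v_0+\theta)-G(v_0)$ is the right-hand side of \eqref{eq:vN}. The second derivative
\[
G''(v)=2\cos(2v)\log\big((d-1)\cot^2v\big)-4
\]
is decreasing on $(0,\frac\pi4]$, so the hypothesis makes $G$ convex on $[0,v_0+\theta]$. Let $(v,w)$ be any admissible pair. If $v\le v_0$, convexity gives
\[
G(w)-G(v)\le G(v+\theta)-G(v)\le G(v_0+\theta)-G(v_0).
\]
If $v\ge v_0$, the same upper bound holds because $G$ is an increasing concave function of $\sin^2v$ and $\sin^2w-\sin^2v\le a-b$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\section{Proof of Theorem~\ref{thm:max}}\label{sec:max}

\subsection{Removing the function $h$}

Fix a maximizer $(p,q)$. The maximum is positive, as the pair $(\omega_w,\omega_0)$ with small $w$ shows. The concavity of $h$ is used only in the following observation, a variant of \cite[Lemma 6.1]{HD17}.

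\begin{lemma}\label{lem:h}
There is no pair of probability vectors $(p',q')$ with $T(p',q')\le T(p,q)$, $F(p',q')\ge F(p,q)$,
\[
H_\phi(q')\le H_\phi(q)\qquad\text{and}\qquad H_\phi(p')-H_\phi(q')>H_\phi(p)-H_\phi(q).
\]
\end{lemma}

\begin{proof}
Let $\delta=H_\phi(p)-H_\phi(q)>0$. Such a pair would satisfy the constraints, and
\[
H(p')-H(q')>h(H_\phi(q')+\delta)-h(H_\phi(q'))\ge h(H_\phi(q)+\delta)-h(H_\phi(q))=H(p)-H(q),
\]
contradicting maximality.
\end{proof}

\subsection{The form of a maximizer}

Averaging entries of both $p$ and $q$ raises both entropies, so it need not improve a pair. We instead regard an index with $p_i\ge q_i$ as an interval $[\sqrt{q_i},\sqrt{p_i}]$, and replace all these intervals by copies of a single well-placed one. The next lemma, proved in Section~\ref{sec:lemma}, provides that interval. We write $\av{a_i}=\frac1n\sum_{i=1}^na_i$.

\begin{lemma}[Averaging of intervals]\label{lem:avg}
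Let $\phi$ satisfy \textup{(U)}. Let $R\in(0,1)$, $c=\phi'(R^2)$ and $\Phi(s)=\phi(s^2)-cs^2$. Suppose $0\le t_i\le s_i<R$ for $i=1,\dots,n$, with $0<t_i<s_i$ for at least one $i$. Then there exist $0\le t<s<R$ such that
\begin{enumerate}[(a)]
\item $(s-t)^2=\av{(s_i-t_i)^2}$,
\item $s^2-t^2\le\av{s_i^2-t_i^2}$,
\item $\Phi(t)\le\av{\Phi(t_i)}$,
\item $t^2\le\av{t_i^2}$,
\item $\Phi(s)-\Phi(t)\ge\av{\Phi(s_i)-\Phi(t_i)}$.
\end{enumerate}
Under \textup{(D)} one can take $t=0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
As $p\neq q$, we may order the indices so that $p_0<q_0$.

\medskip\noindent\emph{Step 1: for each $j\ge1$, either $p_j>q_j$ or $p_j=q_j=0$.}
Otherwise some $j\ge1$ has $p_j\le q_j$ and $q_j>0$. In both vectors, move the mass at $j$ to the index $0$. This leaves $T$ unchanged and does not decrease $F$. It does not increase $H_\phi(q)$, since $\phi$ is subadditive. Moreover, by strictly decreasing increments,
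\begin{align*}
\phi(q_0+q_j)-\phi(p_0+p_j)&=[\phi(q_0+q_j)-\phi(p_0+q_j)]+[\phi(p_0+q_j)-\phi(p_0+p_j)]\\
&<[\phi(q_0)-\phi(p_0)]+[\phi(q_j)-\phi(p_j)].
\end{align*}
So $H_\phi(p)-H_\phi(q)$ increases strictly, contradicting Lemma~\ref{lem:h}.

\medskip\noindent\emph{Step 2: $p_j\le p_0$ for each $j\geq1$.}
If $p_j>p_0$, then $p_j>q_j$ by Step 1. Moving a small amount of mass from $p_j$ to $p_0$ strictly increases $H(p)$. It also brings both entries closer to those of $q$, so the constraints still hold by \eqref{eq:hell}. This contradicts maximality. We now know that
\begin{equation}\label{eq:order}
q_j\le p_j\le p_0<q_0\qquad(j=1,\dots,n).
\end{equation}

\medskip\noindent\emph{Step 3: $q_1=\dots=q_n$, and $q_0=1$ under \textup{(D)}.}
There is nothing to prove if $q_0=1$, so let $q_0<1$. Apply Lemma~\ref{lem:avg} with $R=\sqrt{q_0}$, $t_i=\sqrt{q_i}$ and $s_i=\sqrt{p_i}$. Its hypotheses hold by Step 1 and \eqref{eq:order}. Put
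\[
p'=(1-ns^2,s^2,\dots,s^2),\qquad q'=(1-nt^2,t^2,\dots,t^2),
\]
and let $D=q_0-p_0$ and $D'=q_0'-p_0'$. By (d) and (b), $q_0'\ge q_0$ and $0<D'\le D$. In particular $p_0'\ge p_0$, so $p'$ and $q'$ are probability vectors, and $T(p',q')=D'\le D=T(p,q)$. Next,
\[
0<\sqrt{q_0'}-\sqrt{q_0'-D'}\le\sqrt{q_0}-\sqrt{q_0-D'}\le\sqrt{q_0}-\sqrt{p_0}.
\]
Together with (a) and \eqref{eq:hell}, this gives $F(p',q')\ge F(p,q)$.

Let $\tilde\phi(x)=\phi(x)-cx$ with $c=\phi'(q_0)$. Replacing $\phi$ by $\tilde\phi$ changes $H_\phi$ only by a constant, and $\tilde\phi$ is strictly concave with its maximum at $q_0$. Thus $\tilde\phi(q_0')\le\tilde\phi(q_0)$, and (c) gives $H_\phi(q')\le H_\phi(q)$. Furthermore,
\[
\tilde\phi(q_0')-\tilde\phi(p_0')\le\tilde\phi(q_0)-\tilde\phi(q_0-D')\le\tilde\phi(q_0)-\tilde\phi(p_0),
\]
and the first inequality is strict if $q_0'>q_0$. In that case (e) would give $H_\phi(p')-H_\phi(q')>H_\phi(p)-H_\phi(q)$, contradicting Lemma~\ref{lem:h}.

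Hence $q_0'=q_0$, that is, $t^2=\av{q_i}$. Now (c) reads $\tilde\phi(\av{q_i})\le\av{\tilde\phi(q_i)}$, and strict concavity forces $q_1=\dots=q_n$. Under (D) we could take $t=0$ and obtain $q_0'=1>q_0$, so the case $q_0<1$ does not occur.

\medskip\noindent\emph{Step 4: $p_1=\dots=p_n$.}
Replace $p_1,\dots,p_n$ by their average. By \eqref{eq:order} and Step 3, this leaves $T$ unchanged. It does not decrease $F$, as the square root is concave. It strictly increases $H(p)$ unless these entries were already equal, so they are equal. With \eqref{eq:order}, we conclude that $(p,q)=(\omega_w,\omega_v)$ for some $0\le v<w\le v_d$.
\end{proof}

\section{Proof of Theorem~\ref{thm:var}}\label{sec:var}

Let $x=\sqrt p$ and $z=(s,t,\dots,t)$, where $s=\cos v$ and $t=\sin v/\sqrt n$. Then $0<t<d^{-1/2}<s<1$. Let $r=\max_ix_i\ge d^{-1/2}$. By Proposition~\ref{prop:depol}(b) and (c), $r\le s$, with equality only if $x$ is a permutation of $z$. We may therefore assume $t<r<s$. We must show $V(p)\le V(\omega_v)$, with strict inequality if $u_0$ is strictly concave.

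The counting function $N(y)=\#\{i:x_i>y\}-\#\{i:z_i>y\}$ satisfies
\begin{equation}\label{eq:signs}
N\le0\ \text{ on }(0,t),\qquad N\ge0\ \text{ on }(t,r),\qquad N=-1\ \text{ on }(r,s).
\end{equation}
For every absolutely continuous function $K$ on $[0,s]$,
\begin{equation}\label{eq:layer}
\sum_iK(x_i)-\sum_iK(z_i)=\int_0^sK'(y)N(y)\,dy .
\end{equation}

Let $k=-u_c$, with $c$ to be chosen. The function $k$ is convex, and $\xi(y):=k(y)/y=c-\phi'(y^2)$ is strictly increasing. Near $0$, convexity bounds $k$ from below and the monotonicity of $\xi$ bounds it from above. So $k$ extends to a continuous convex function on $[0,s]$, which is absolutely continuous. Let $\chi$ be its right derivative, a non-decreasing function.

Both vectors are normalized and have the same entropy. Taking $K(y)=y^2$ and $K(y)=cy^2-\phi(y^2)$ in \eqref{eq:layer} therefore gives
\begin{equation}\label{eq:orth}
\int_0^syN\,dy=0,\qquad\int_0^skN\,dy=0 .
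\end{equation}
Put $c_0=\sum_iz_i^2\phi'(z_i^2)$ and $M=\sum_iz_ik(z_i)=c-c_0$. Then $V(\omega_v)=\sum_ik(z_i)^2-M^2$ and $V(p)\le\sum_ik(x_i)^2$. By \eqref{eq:layer} with $K=k^2$ and by \eqref{eq:orth}, for all real $A$ and $B$,
\begin{equation}\label{eq:Vdiff}
V(p)-V(\omega_v)\le M^2+2\int_0^s y\,\big[\xi(y)(\chi(y)-B)-A\big]N(y)\,dy .
\end{equation}

\medskip\noindent\emph{Case 1: $\phi'(r^2)\le c_0$.}
Take $c=c_0$, so that $M=0$ and $\xi(t)<0\le\xi(r)$. By the intermediate value theorem there is $B\in[\chi(t),\chi(r)]$ with
\[
\xi(t)(\chi(t)-B)=\xi(r)(\chi(r)-B)=:A\ge0 .
\]
The factors $\xi$ and $\chi-B$ are non-decreasing. Both are non-positive at $t$ and both are non-negative at $r$. Their product is therefore at least $A$ on $(0,t)$ and on $(r,s)$. On $(t,r)$ it is at most $A$: it is bounded by its value at $t$ where both factors are non-positive, by its value at $r$ where both are non-negative, and by $0$ elsewhere. By \eqref{eq:signs}, the integrand in \eqref{eq:Vdiff} is non-positive. If $u_0$ is strictly concave, then $\chi$ is strictly increasing and the integrand is negative on $(r,s)$.

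\medskip\noindent\emph{Case 2: $\phi'(r^2)>c_0$.}
Take $c=\phi'(r^2)$, so that $k(r)=0$ and $M>0$. Take $A=0$ and $B=\chi(t)$. On $(0,r)$ we have $k\le0$ and, by \eqref{eq:signs}, $(\chi-B)N\ge0$. Hence \eqref{eq:Vdiff} gives
\[
V(p)-V(\omega_v)\le M^2-I,\qquad I:=2\int_r^sk\,(\chi-B)\,dy=k(s)^2-2B\int_r^sk\,dy .
\]
We bound $M$ in two ways. First, $M=sk(s)+ntk(t)<k(s)$. Second, $\sum_ix_ik(x_i)\le0$, so \eqref{eq:layer} with $K(y)=yk(y)$ and \eqref{eq:orth} give
\[
-M\ge\int_0^sy(\chi-B)N\,dy\ge-\int_r^s(\chi-B)\,dy .
\]
That is, $M\le k(s)-B(s-r)$.

If $B\le0$, then $I\ge k(s)^2>M^2$. If $B>0$, convexity and $k(r)=0$ give $2\int_r^sk\,dy\le k(s)(s-r)$, and so
\[
I\ge k(s)\big[k(s)-B(s-r)\big]\ge k(s)M>M^2 .
\]
Either way, $V(p)<V(\omega_v)$.\qed

\section{Proof of the averaging lemma}\label{sec:lemma}

We use the notation of Lemma~\ref{lem:avg} and write $u=u_c$. Strict concavity gives $c>\phi'(1^-)$. The function $u$ is continuous and positive on $(0,R)$, with $u(R)=0$, and $u(r)/r$ is strictly decreasing. Since $\Phi'=2u$, the function $\Phi$ is strictly increasing on $[0,R]$, with $\Phi(0)=0$.

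Put $\ell_i=s_i-t_i$ and $\ell=\av{\ell_i^2}^{1/2}>0$. We always take $s=t+\ell$, so (a) holds. Define
\[
t_b=\frac{\av{t_i\ell_i}}{\ell},\qquad t_c=\Phi^{-1}\big(\av{\Phi(t_i)}\big),\qquad t_*=\min\{t_b,t_c\}>0,
\]
where the inverse is taken on $[0,R]$. Let $0\le t\le t_*$. Since $s^2-t^2=\ell^2+2t\ell$, property (b) holds, with equality if $t=t_b$. Property (c) holds, with equality if $t=t_c$. Property (d) holds because $t_b^2\le\av{t_i^2}$ by the Cauchy--Schwarz inequality. Adding (b) and (d) gives $s^2\le\av{s_i^2}<R^2$. It remains to find $t\in[0,t_*]$ for which (e) holds.

\paragraph{A sufficient condition.}
Suppose there is an affine function $L(r)=Ar+B$ with $A,B\ge0$ such that
\begin{equation}\label{eq:cross}
u\ge L\ \text{ on }(t,s),\qquad u\le L\ \text{ on }(0,R)\setminus[t,s].
\end{equation}
Then $\int_{t_i}^{s_i}(u-L)\le\int_t^s(u-L)$ for each $i$, that is,
\[
\Phi(s_i)-\Phi(t_i)-A(s_i^2-t_i^2)-2B\ell_i\le\Phi(s)-\Phi(t)-A(s^2-t^2)-2B\ell .
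\]
Average over $i$ and use $\av{\ell_i}\le\ell$. We see that \eqref{eq:cross} implies (e), \emph{provided that $A=0$ or $t=t_b$.}

Under (D), condition \eqref{eq:cross} holds with $t=0$ and $L\equiv u(\ell)$, which proves the last claim of the lemma. In general, the continuous function $u(t+\ell)-u(t)$ on $(0,t_*]$ is everywhere negative, has a zero, or is everywhere positive. We treat these cases in turn, splitting the last into two.

\paragraph{Case 1: $u(t'+\ell)<u(t')$ for all $t'\in(0,t_*]$.}
Take $t=0$ and $L\equiv u(\ell)$. If $0<r<\ell$, quasi-concavity gives $u(r)\ge\min\{u(t'),u(t'+\ell)\}=u(t'+\ell)$ for all small $t'$. If $r>\ell$, it gives $u(t'+\ell)\ge\min\{u(t'),u(r)\}$ for all small $t'$, which forces $u(r)\le u(t'+\ell)$. Letting $t'\to0$ yields \eqref{eq:cross} with $A=0$.

\paragraph{Case 2: $u(t+\ell)=u(t)$ for some $t\in(0,t_*]$.}
By Proposition~\ref{prop:chord}, \eqref{eq:cross} holds for this $t$ with $L\equiv u(t)$, so again $A=0$.

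\medskip
In the remaining cases we take $t=t_*$, and we have $u(s)>u(t)$. Let $L(r)=Ar+B$ agree with $u$ at $t$ and $s$. Then $A>0$, and $B>0$ because $u(t)/t>u(s)/s$. Put
\[
f(r)=u(r)-Ar=u_{c+A}(r).
\]
This function is quasi-concave and $f(t)=f(s)=B$. By (U) and Proposition~\ref{prop:chord}, $f\ge B$ on $[t,s]$ and $f\le B$ elsewhere, which is \eqref{eq:cross}.

\paragraph{Case 3: $t_*=t_b$.} The sufficient condition applies.

\paragraph{Case 4: $t_*=t_c$.}
Put $\beta=u(s)/\ell$ and $\lambda=u(s)/u(t)$, so that $A=\beta(1-1/\lambda)$. On $[0,R]^2$, consider
\[
W(t',s')=\Phi(s')-\lambda\Phi(t')-\beta(s'-t')^2 .
\]
We claim that $W$ is maximal at $(t,s)$. Given the claim, we average $W(t_i,s_i)\le W(t,s)$ over $i$. By (a) and the equality in (c), we get $\av{\Phi(s_i)}\le\Phi(s)$, and (e) follows.

To prove the claim, fix $t'\in(0,R)$. The derivative $\partial_{s'}W=2[u(s')-\beta(s'-t')]$ is positive for $0<s'\le t'$. On $(t',R]$, the ratio
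\[
\frac{u(s')}{s'-t'}=\frac{u(s')}{s'}\cdot\frac{s'}{s'-t'}
\]
decreases strictly from $+\infty$ to $0$. So $W(t',\cdot)$ has a unique maximizer $\zeta=\zeta(t')\in(t',R)$, determined by $u(\zeta)=\beta(\zeta-t')$. In particular $\zeta(t)=s$. For fixed $s'<R$ the ratio increases strictly with $t'$, so $\zeta$ is strictly increasing.

Let $j(t')=\max_{s'\in[0,R]}W(t',s')$, a continuous function on $[0,R]$. Danskin's theorem \cite{Dan67} says that a maximum over a compact set may be differentiated in a parameter by differentiating at the maximizer, provided the maximizer is unique and the function and its derivative in the parameter are jointly continuous. Hence, for $t'\in(0,R)$,
\[
j'(t')=2\beta(\zeta-t')-2\lambda u(t')=2\big[u(\zeta)-\lambda u(t')\big]=2\lambda\big[f(\zeta)-f(t')\big],
\]
where the last step uses $A(\zeta-t')=(1-1/\lambda)u(\zeta)$.
\begin{itemize}
\item If $t'<t$, then $t'<\zeta<s$ and $f(t')\le B$. So $f(\zeta)\ge\min\{f(t'),f(s)\}=f(t')$, and $j'(t')\ge0$.
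\item If $t'>t$, then $\zeta>s$ and $f(\zeta)\le B$. So $f(t')\ge\min\{f(t),f(\zeta)\}=f(\zeta)$, and $j'(t')\le0$.
\end{itemize}
Thus $j$ is maximal at $t$, where it equals $W(t,s)$. This proves the claim and Lemma~\ref{lem:avg}.\qed

\appendix

\section{An elementary property of quasi-concave functions}

\begin{proposition}\label{prop:chord}
Let $f:(0,1)\to\R$, and suppose that $r\mapsto f(r)-\eta r$ is quasi-concave for all $\eta$ in a neighbourhood of $0$. If $t<s$ and $f(t)=f(s)$, then $f\ge f(t)$ on $[t,s]$ and $f\le f(t)$ outside $[t,s]$.
\end{proposition}

\begin{proof}
The first assertion is the quasi-concavity of $f$. Suppose $f(r_0)>f(s)$ for some $r_0>s$. For small $\eta>0$, the function $f(r)-\eta r$ is then strictly smaller at $s$ than at both $t$ and $r_0$, a contradiction. If $f(r_0)>f(t)$ for some $r_0<t$, a small $\eta<0$ gives the same contradiction at $t$.
\end{proof}

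\section{The hypotheses of Theorem~\ref{thm:main}}\label{app:counter}

\paragraph{Some condition on $\phi$ is needed.}
Let $d=3$, $h(x)=x$ and $\eps=1$. Let $f$ be continuous and non-increasing, equal to $10$ on $[0,\frac1{1000}]$, to $1$ on $[\frac1{800},\frac25]$ and to $0$ on $[\frac35,1]$. Under a depolarized vector $p$, the variance of $f(p_i)$ is at most $\frac14$. Indeed, if the small entries are at most $\frac1{800}$, the second moment is at most $\frac{2\cdot100}{800}$, and otherwise all values lie in $[0,1]$. Under $q=(0.6,0.399,0.001)$ the variance is $0.499-0.409^2>0.33$.

Define $\phi$ by $\phi'(x)=f(x)-\eta x$ with $\eta>0$ small. Then $2\sqrt{V(q)}>\sup g'$. Along the great circle leaving $\sqrt q$ in the direction of steepest ascent, $H$ initially grows at rate $2\sqrt{V(q)}$. Since $\Omega(1,\theta)\le\theta\sup g'$, the inequality \eqref{eq:main} fails for small $\theta$.

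\paragraph{Some condition on $h$ is needed.}
Let $d=3$, $H=S_2$ and $\theta=\frac\pi2$. The depolarized state with largest eigenvalue $\frac13+y$ has entropy $-\log(\frac13+\frac32y^2)$, whose derivative in $y$ is at most $3/\sqrt2$ in absolute value. So $\Omega(\eps,\frac\pi2)\le3\eps/\sqrt2<2.13\,\eps$. However, the entropies of $(\frac23-\eps,\frac13,\eps)$ and $(\frac23,\frac13,0)$ differ by $2.4\,\eps+o(\eps)$.

\end{document}
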